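# CONVEX SPLITTING SCHEMES OF ARBITRARY ORDER WITH ONE MINIMIZATION PER STEP FOR GRADIENT FLOWS WITH EHRLICH–SCHWOEBEL TYPE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $p\ge2$ we construct a multistep scheme for the periodic gradient flow of $\int_\Omega(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2)\,d\mathbf x$. A time step consists of one strictly convex minimization, and the energy itself is nonincreasing for every sequence of step sizes. The density $F$ is the sum of a smooth convex function and a smooth concave function. The latter need not be quadratic: it is subject only to a growth bound, which in two dimensions allows any polynomial growth. For smooth solutions in dimension $d\le5$, and for time grids that are graded near $t=0$ and have a small maximal step $k$, the $H^2$ error is $O(k^p)$. No bound on step ratios and no lower bound on the dissipation rate is needed. The scheme is the first-order convex splitting scheme in a metric that is computed from earlier time levels. For epitaxial growth without slope selection, a step is one linear system, diagonal in Fourier space up to a term of rank at most two.

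**Key words.** convex splitting, original energy dissipation, multistep scheme, arbitrary order, variable time steps, epitaxial growth

**AMS subject classifications.** 65M12, 65M15, 65L06, 65M70, 37L65

## 1. Introduction.

The mounds that form on an epitaxially grown film merge slowly into larger ones. A standard continuum description of this process starts from the energy

$$E(\phi)=\int_\Omega\Big(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2\Big)d\mathbf x. \tag{1.1}$$

Here $\Omega=\mathbb T^d$, $d\ge2$, has period $2\pi$, the height $\phi$ has mean zero, and $\epsilon>0$. The first term models the Ehrlich–Schwoebel effect and the second models surface diffusion. The densities

$$F(\mathbf y)=\tfrac14(|\mathbf y|^2-1)^2\qquad\text{and}\qquad F(\mathbf y)=-\tfrac12\ln(1+|\mathbf y|^2) \tag{1.2}$$

give the models *with* and *without slope selection*; see [20] for their well-posedness. The height evolves by the gradient flow

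$$\partial_t\phi=\nabla\cdot\nabla F(\nabla\phi)-\epsilon^2\Delta^2\phi. \tag{1.3}$$

In a coarsening simulation, short bursts of activity are separated by long quiet periods. One therefore wants a scheme of high order whose steps are cheap, whose step size can be changed freely, and which never increases $E$.

The convex splitting method [9, 10] writes $F=F_++F_-$ and treats the convex part $F_+$ implicitly and the concave part $F_-$ explicitly. It decreases $E$ for all step sizes at the cost of one convex minimization per step, but it has order one; see [28, 3] for thin films. Shen, Wang, Wang, and Wise [26, Theorem 2.1] obtained order two with one convex minimization per step. Their theorem uses a constant step and $F_-(\mathbf y)=-C|\mathbf y|^2$, and the decreasing quantity is the modified energy $E(\phi^n)+\frac C2\|\nabla(\phi^n-\phi^{n-1})\|^2$. They asked whether their scheme has an energy law for a general concave part, because this would give a linear second-order scheme for the model without slope selection.

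Later multistep schemes keep the single solve, and their energy laws again concern modified energies. With added regularizing terms, there are linear schemes of orders two and three for the model without slope selection [21, 14], and of arbitrary order for Lipschitz nonlinearities [4]. Auxiliary variable BDF schemes are analyzed in [16]. Implicit-explicit linear multistep methods of order up to eight are treated in [23], for Lipschitz nonlinearities and under a step size bound. Analyses of variable-step BDF schemes usually restrict the ratio of consecutive steps; see, for instance, [2].

Decay of $E$ itself has been obtained with more work per step. Multistage schemes of order three are given in [27, 30, 12, 11], and of order four in [29]. Exponential Runge–Kutta schemes of arbitrary order dissipate $E$ under a step size restriction [24]. The methods of [13, 18] reach arbitrary order through coupled nonlinear systems. The Lagrange multiplier method [5] adds a scalar nonlinear equation, whose solvability requires further hypotheses [6].

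In this paper we show that one convex minimization per step suffices at every order. Theorem 2.1 improves [26, Theorem 2.1] in four respects.

1. The original energy $E$ is nonincreasing, for every sequence of step sizes.
2. The concave part may be any smooth concave function that satisfies the growth bound (2.1). For the model without slope selection, this gives one linear solve per step.
3. The order $p$ is arbitrary. We prove an $O(k^p)$ error bound in $H^2$ for smooth solutions and small maximal step $k$. For $d\le5$ it needs no global Lipschitz condition.
4. The error bound needs no restriction on step ratios. The scheme starts from $\phi^0$ alone, on a grid that is graded near $t=0$.

We know of no earlier scheme that has these properties together.

The idea is to predict the defect of the first-order scheme from earlier time levels, and to cancel it by changing the metric of the gradient flow. The energy law holds in every metric, so it does not depend on the quality of the prediction. The closest precedents are discrete gradient methods whose order is raised by perturbing the structure matrix; see [22, 8] for conservative ordinary differential equations and [19] for dissipative methods of order four. In particular, Norton and Quispel [22] use a skew matrix of rank two and obtain estimates that remain valid near critical points. Our formula for the metric is a variant of Powell's symmetric secant update [7]. Low-rank corrections of semi-implicit solves also occur in auxiliary variable methods [31]. The main work here is the error analysis: the equation is stiff, the grid is irregular, and the metric is a singular function of the predicted velocity where that velocity vanishes.

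Section 2 contains the scheme, the main theorem, and the proof of the energy law. The error estimate is proved in section 3. Section 4 treats the two thin film models, section 5 treats Fourier–Galerkin discretization, and section 6 discusses limitations.

## 2. The scheme and its variational structure.

All function spaces consist of real periodic functions with mean zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\phi\|_s=\|(-\Delta)^{s/2}\phi\|$ for the norm of $H^s$. We assume that $F=F_++F_-$, where $F_\pm\in C^\infty(\mathbb R^d)$, $F_+$ is convex, $F_-$ is concave, and

$$|\nabla F_-(\mathbf y)|\le C(1+|\mathbf y|)^{q-1}\quad\text{for some }q\in[2,\infty)\text{ with }(d-2)q\le2d. \tag{2.1}$$

A quadratic $F_-$ satisfies (2.1) in every dimension. No growth condition is imposed on $F_+$. Set

$$E_+(\phi)=\int_\Omega\Big(F_+(\nabla\phi)+\frac{\epsilon^2}2|\Delta\phi|^2\Big)d\mathbf x,\qquad E_-(\phi)=\int_\Omega F_-(\nabla\phi)\,d\mathbf x,$$

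$$A=\epsilon^2\Delta^2,\qquad N_\pm(\phi)=-\nabla\cdot\nabla F_\pm(\nabla\phi).$$

For $\phi\in H^2$, the embedding $H^2\subset W^{1,q}$ shows that $E_-(\phi)$ is finite and $N_-(\phi)\in H^{-2}$. We allow $E_+(\phi)=+\infty$.

Let $0=t_0<t_1<\cdots$, and put $k_n=t_{n+1}-t_n$ and $v^n=(\phi^{n+1}-\phi^n)/k_n$. For a smooth solution $\Phi$ of (1.3), put $\Phi^n=\Phi(t_n)$ and $V^n=(\Phi^{n+1}-\Phi^n)/k_n$. Then

$$V^n+D^n+A\Phi^{n+1}+N_+(\Phi^{n+1})+N_-(\Phi^n)=0, \tag{2.2}$$

where

$$D^n=\partial_t\Phi(t_{n+1})-V^n+N_-(\Phi^{n+1})-N_-(\Phi^n) \tag{2.3}$$

is the defect of the first-order scheme. This suggests a scheme of the form

$$(I+K_n)\frac{\phi^{n+1}-\phi^n}{k_n}+A\phi^{n+1}+N_+(\phi^{n+1})+N_-(\phi^n)=0, \tag{2.4}$$

in which $K_n$ is a small self-adjoint operator that maps a prediction of $V^n$ to a prediction of $D^n$.

**The stencil.** Fix an integer $p\ge2$ and set

$$L=24\sqrt p,\qquad \eta=1/L,\qquad \Lambda=p^2(L+2).$$

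At step $n$, consider the distances $t_{n+1}-t_i$, $0\le i\le n$. Let $h_1$ be the smallest of them that is at least $Lk_n$. For $j=2,\dots,p$, let $h_j$ be the smallest that is at least $\big(\frac j{j-1}\big)^2h_{j-1}$. If all $p$ choices are possible, we say that step $n$ *has a stencil*, and we write $h_j=t_{n+1}-t_{n_j}$. Note that $n>n_1>\dots>n_p$. Define

$$a_j=\prod_{i\ne j}\frac{h_i}{h_i-h_j},\qquad b_j=k_na_j\sum_{i\neq j}\frac1{h_i}.$$

By Lagrange interpolation, every polynomial $P$ of degree less than $p$ satisfies

$$\sum_{j=1}^pa_jP(t_{n_j})=P(t_{n+1}),\qquad\sum_{j=1}^pb_jP(t_{n_j})=k_nP'(t_{n+1}). \tag{2.5}$$

For a sequence $(g^i)$, let $\delta_jg=(g^n-g^{n_j})/(t_n-t_{n_j})$. The predictions of $V^n$ and $D^n$ are

$$\hat v^n=\sum_{j=1}^pa_j\,\delta_j\phi,\qquad r^n=\sum_{j=1}^p\big(b_j\,\delta_j\phi+k_na_j\,\delta_jN_-(\phi)\big). \tag{2.6}$$

**The metric.** If step $n$ has no stencil, or $\hat v^n=0$, or $r^n\notin L^2$, set $K_n=0$. Otherwise set

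$$u=\frac{\hat v^n}{\|\hat v^n\|},\qquad z=\frac{r^n}{\max\{\|\hat v^n\|,\ \|r^n\|/\eta\}},\qquad K_n\psi=(u,\psi)z+(z,\psi)u-(u,z)\psi. \tag{2.7}$$

Write $z=\alpha u+\beta u'$, with $u'$ a unit vector orthogonal to $u$. In the basis $(u,u')$ the operator $K_n$ has the matrix $\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix}$, and on the orthogonal complement it equals $-\alpha I$. Its norm is therefore $\|z\|$, and in all cases

$$K_n=K_n^*,\qquad\|K_n\|\le\eta<\tfrac14. \tag{2.8}$$

Moreover, $K_nu=z$. Consequently, whenever step $n$ has a stencil and $r^n\in L^2$,

$$K_n\hat v^n\ \text{ is the point of the ball }\ B_n=\{\psi\in L^2:\|\psi\|\le\eta\|\hat v^n\|\}\ \text{ nearest to }r^n. \tag{2.9}$$

This also holds when $\hat v^n=0$.

**The time step.** We define $\phi^{n+1}$ as the minimizer over $H^2$ of

$$J_n(\phi)=\frac1{2k_n}\big((I+K_n)(\phi-\phi^n),\phi-\phi^n\big)+E_+(\phi)+\langle N_-(\phi^n),\phi\rangle. \tag{2.10}$$

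If $\nabla F_+$ also obeys a bound of the form (2.1), then $J_n$ is differentiable and this definition is equivalent to (2.4) in $H^{-2}$. For general $F_+$, convexity shows that any solution $\phi^{n+1}\in H^2$ of (2.4) with $\nabla F_+(\nabla\phi^{n+1})$ square integrable minimizes $J_n$. The parameters $L$ and $\eta$ do not depend on $\epsilon$ or $F$.

We can now state the main result.

**THEOREM 2.1.** *Let $p\ge2$, and let $F_+$ and $F_-$ be smooth, with $F_+$ convex and $F_-$ concave and satisfying (2.1).*

(i) *Let $\phi^0\in H^2$ have finite energy, and let the steps $k_n>0$ be arbitrary. Then each $J_n$ is strictly convex and coercive and has exactly one minimizer, and*

$$E(\phi^{n+1})+\frac{1-\eta}{k_n}\|\phi^{n+1}-\phi^n\|^2+\frac{\epsilon^2}2\|\Delta(\phi^{n+1}-\phi^n)\|^2\le E(\phi^n),\qquad n\ge0. \tag{2.11}$$

(ii) *Suppose that $d\le5$, or that the Hessians of $F_\pm$ are bounded. Let $\Phi\in C^\infty([0,T]\times\Omega)$ solve (1.3), and let $\phi^0=\Phi(0)$. There are constants $k_*>0$ and $C$, depending only on $p,d,\epsilon,T,F_\pm,\Phi$, with the following property. If $0<k\le k_*$ and the grid $0=t_0<\dots<t_M\le T$ satisfies*

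$$k_n\le\min\big\{k,\ \max\{k^p,\ t_n/\Lambda\}\big\},\qquad0\le n<M, \tag{2.12}$$

*then the errors $e^n=\phi^n-\Phi(t_n)$ satisfy*

$$\max_{n\le M}\|e^n\|_2^2+\sum_{n<M}k_n\Big(\Big\|\frac{e^{n+1}-e^n}{k_n}\Big\|^2+\|e^{n+1}\|_4^2\Big)\le Ck^{2p}. \tag{2.13}$$

Condition (2.12) bounds the steps only from above, so consecutive steps may have any ratio. For $t_n\ge\Lambda k$ it reduces to $k_n\le k$. The grading before that time takes the place of a starting procedure. If equality is used in (2.12), the steps begin at $k^p$ and then grow geometrically to $k$. The whole computation then consists of $T/k+O(\log(1/k))$ convex minimizations.

*Proof of part* (i). Suppose that $E(\phi^n)<\infty$. Since $F_+$ has an affine minorant, Fatou's lemma shows that the convex functional $E_+$ is lower semicontinuous on $H^2$. Jensen's inequality gives $E_+(\phi)\ge|\Omega|F_+(0)+\frac{\epsilon^2}2\|\phi\|_2^2$. By (2.8), $J_n$ is thus proper, lower semicontinuous, coercive, and strictly convex on its domain. Hence it has a unique minimizer.

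Let $\psi=\phi^{n+1}-\phi^n$ and $0<s<1$. The convexity of $F_+$ gives

$$E_+(\phi^{n+1}-s\psi)\le(1-s)E_+(\phi^{n+1})+sE_+(\phi^n)-s(1-s)\frac{\epsilon^2}2\|\Delta\psi\|^2.$$

Insert this in $J_n(\phi^{n+1})\le J_n(\phi^{n+1}-s\psi)$, divide by $s$, and let $s\to0$. The result is

$$E_+(\phi^{n+1})+\frac1{k_n}((I+K_n)\psi,\psi)+\frac{\epsilon^2}2\|\Delta\psi\|^2+\langle N_-(\phi^n),\psi\rangle\le E_+(\phi^n).$$

By concavity, $E_-(\phi^{n+1})\le E_-(\phi^n)+\langle N_-(\phi^n),\psi\rangle$. Adding the two inequalities and using (2.8) gives (2.11). In particular $E(\phi^{n+1})<\infty$, and the induction continues. ∎

Before proving part (ii), we explain why a multistep formula with fixed coefficients cannot give such a theorem. Take $F_\pm=\pm\frac c2|\mathbf y|^2$ with $c>0$, and $\phi^n=y_n\sin x_1$. A linear multistep convex splitting scheme with constant step $k$ then reduces to

$$\sum_{j\ge0}\big(\rho_j+k(c+\epsilon^2)\sigma_j-kc\gamma_j\big)y_{n+1-j}=0,\qquad\rho_0>0,\quad\sigma_0\ge0,\quad\gamma_0=0. \tag{2.14}$$

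So does the scheme of [26]. Let $\rho(\zeta)=\sum_j\rho_j\zeta^j$, and define the polynomials $\sigma$ and $\gamma$ likewise. Order $p$ requires $\sigma(1)\ne0$ and $\sigma(\zeta)-\gamma(\zeta)=O((1-\zeta)^p)$ as $\zeta\to1$. The following observation uses the large-step limit, as does the stability theory of [25].

**PROPOSITION 2.2.** *Let the coefficients $\rho_j,\sigma_j,\gamma_j$ be independent of $k$ and $c$. If the scheme has order $p\ge1$ and all solutions of (2.14) are bounded for all $k,c>0$, then $p\le2$.*

*Proof.* The polynomial $\rho+k(c+\epsilon^2)\sigma-kc\gamma$ has no zero in the open unit disc. Let $k\to\infty$. By Hurwitz's theorem, $\sigma-\mu\gamma$ has no zero there for any $\mu=c/(c+\epsilon^2)\in(0,1)$. Letting $\mu\to0$, we see that $\sigma$ has none either. Thus $f=1-\gamma/\sigma$ is holomorphic in the disc and omits $(-\infty,0)$. It is nonconstant, because $f(0)=1$ and $f(1)=0$, so by the open mapping theorem it also omits $0$ in the disc. Hence $\operatorname{Re}\sqrt f>0$, and Harnack's inequality gives $|f(\zeta)|\ge\big(\frac{1-\zeta}{1+\zeta}\big)^2$ for $0<\zeta<1$. Since $f=O((1-\zeta)^p)$, we obtain $p\le2$. ∎

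## 3. Accuracy on nonuniform grids.

In this section the grid satisfies (2.12) with $k\le1$. The letter $C$ denotes constants with the dependence stated in Theorem 2.1(ii). We need three lemmas, on the stencil, on the defect, and on the regularity of the discrete solution.

**LEMMA 3.1.** *If step $n$ has no stencil, then $k_n\le k^p$. If it has a stencil, then $h_p\le\Lambda k$ and*

$$\sum_{j=1}^p|a_j|\le2\sqrt p-1,\qquad\sum_{j=1}^p\big(|b_j|+2\eta|a_j|\big)\frac{h_j}{h_j-k_n}\le\frac13. \tag{3.1}$$

*Proof.* Let $\bar k=\max_{i\le n}k_i$. Each $h_j$ that exists exceeds its threshold by at most $\bar k$. By induction,

$$h_j/j^2\le\Big(L+\sum_{i\le j}i^{-2}\Big)\bar k\le(L+2)\bar k.$$

Hence all the $h_j$, and all thresholds met in the construction, are at most $\Lambda\bar k\le\Lambda k$. If the construction fails, some threshold exceeds $t_{n+1}$, and so $\bar k>t_n/\Lambda$. But (2.12) gives $\bar k\le\max\{k^p,t_n/\Lambda\}$. Therefore $k_n\le\bar k\le k^p$ in that case.

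Now suppose that the stencil exists. For $i>j$ we have $h_i/h_j\ge i^2/j^2$. It follows that $h_i/|h_i-h_j|\le i^2/|i^2-j^2|$ for all $i\ne j$, and

$$|a_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(p!)^2}{(p-j)!\,(p+j)!}=2\binom{2p}{p+j}\Big/\binom{2p}p.$$

Summing over $j$ gives $\sum_j|a_j|\le4^p/\binom{2p}p-1\le2\sqrt p-1$. Since $h_i\ge i^2Lk_n$, we also have $|b_j|\le2|a_j|/L$ and $h_j/(h_j-k_n)\le L/(L-1)$. The second sum in (3.1) is thus at most $4(2\sqrt p-1)/(24\sqrt p-1)\le1/3$. ∎

Let $\hat V^n$ and $R^n$ be given by (2.6) with $\Phi$ in place of $\phi$. By (2.9), the scheme cuts off the correction when it is large compared with the predicted velocity. Estimate (3.3) below shows that, for the exact solution, the part lost in this way is $O(k^p)$, however small $\partial_t\Phi$ may be.

**LEMMA 3.2.** *If step $n$ has a stencil, then*

$$\|\hat V^n-V^n\|+\|R^n-D^n\|\le Ck^p. \tag{3.2}$$

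*At every step, $\|D^n\|\le Ck_n$ and*

$$\|D^n\|\le\eta\|V^n\|+Ck_n^p. \tag{3.3}$$

*Proof.* Let $g$ be $\Phi$ or $N_-(\Phi)$, viewed as a smooth function from $[0,T]$ to $L^2$. Put

$$S(t)=\int_0^1g'(t_n+s(t-t_n))\,ds,\qquad\text{so that}\qquad g(t)=g(t_n)+(t-t_n)S(t).$$

The derivatives of $S$ are bounded independently of the grid, and

$$S(t_{n_j})=\delta_jg,\qquad S(t_{n+1})=\frac{g(t_{n+1})-g(t_n)}{k_n},\qquad k_nS'(t_{n+1})=g'(t_{n+1})-S(t_{n+1}).$$

Apply (2.5) to the Taylor polynomial of $S$ of degree $p-1$ at $t_{n+1}$. The remainder at each node is $O(h_p^p)$, so Lemma 3.1 gives

$$\sum_ja_j\delta_jg=S(t_{n+1})+O(k^p),\qquad\sum_jb_j\delta_jg=k_nS'(t_{n+1})+O(k^p).$$

This proves (3.2). The bound $\|D^n\|\le Ck_n$ is immediate from (2.3).

For (3.3), observe that $\Psi=\partial_t\Phi$ satisfies the linear relations

$$\partial_t\Psi=-A\Psi+\nabla\cdot\big(\nabla^2F(\nabla\Phi)\nabla\Psi\big),\qquad\partial_tN_-(\Phi)=-\nabla\cdot\big(\nabla^2F_-(\nabla\Phi)\nabla\Psi\big).$$

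By induction on $j\ge1$, both $\partial_t^j\Psi$ and $\partial_t^jN_-(\Phi)$ are obtained from $\Psi$ by linear spatial differential operators of order at most $4j$ with smooth coefficients. Hence

$$\|\partial_t^j\Psi(t)\|+\|\partial_t^jN_-(\Phi(t))\|\le C\|\Psi(t)\|_{4j},\qquad1\le j\le p.$$

Let $\psi=\Psi(t_{n+1})$ and $X=\|\psi-V^n\|+\|N_-(\Phi^{n+1})-N_-(\Phi^n)\|$. Taylor expansion at $t_{n+1}$ gives

$$X\le C\sum_{j=1}^{p-1}k_n^j\|\psi\|_{4j}+Ck_n^p.$$

Interpolation of Sobolev norms gives

$$k_n^j\|\psi\|_{4j}\le\|\psi\|^{1-j/p}\big(k_n^p\|\psi\|_{4p}\big)^{j/p}.$$

By Young's inequality, $X\le\frac\eta{1+\eta}\|\psi\|+Ck_n^p$. Since $\|\psi\|\le\|V^n\|+X$, we conclude that $X\le\eta\|V^n\|+Ck_n^p$. Finally, $\|D^n\|\le X$. ∎

The $H^2$ norm does not control $\|\nabla\phi^n\|_{L^\infty}$. The $H^4$ term in (2.13) does not help, because a step may be arbitrarily short. The next lemma supplies the missing regularity by a maximum principle for the high-frequency part of the solution.

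**LEMMA 3.3.** *Let $k_n>0$ be arbitrary, let $K_n$ be operators on $L^2$ with $\|K_n\|\le1/4$, and let $\phi^0,\dots,\phi^M\in H^4$ satisfy*

$$\|(I+K_n)v^n+A\phi^{n+1}\|\le G,\qquad0\le n<M.$$

*Then for $2<s<18/5$ we have $\max_n\|\phi^n\|_s\le C_s(\|\phi^0\|_4+G)$, where $C_s$ depends only on $s$ and $\epsilon$.*

*Proof.* We have $\|v^n\|\le\frac43(\|A\phi^{n+1}\|+G)$. Thus $\|v^n+A\phi^{n+1}\|\le\frac13\|A\phi^{n+1}\|+\frac43G$, and

$$\|v^n+A\phi^{n+1}\|^2\le\tfrac18\|A\phi^{n+1}\|^2+16G^2. \tag{3.4}$$

Let $P_\lambda$ be the spectral projection of $A$ for the interval $(\lambda,\infty)$, and define

$$y_n(\lambda)=\|A^{1/2}P_\lambda\phi^n\|^2,\qquad Z_n=\sup_{\lambda>0}\lambda^{4/5}y_n(\lambda).$$

Then $Z_n\le\|A^{9/10}\phi^n\|^2<\infty$. The spectrum of $A$ lies in $[\epsilon^2,\infty)$. Hence $y_n$ is constant on $(0,\lambda_0]$, where $\lambda_0=\epsilon^2/2$, and the supremum may be taken over $\lambda\ge\lambda_0$.

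The left side of (3.4) is at least

$$\|P_\lambda(v^n+A\phi^{n+1})\|^2\ge\frac{y_{n+1}(\lambda)-y_n(\lambda)}{k_n}+\|AP_\lambda\phi^{n+1}\|^2.$$

Expansion in eigenfunctions shows that $\|AP_\lambda\phi^{n+1}\|^2\ge\lambda y_{n+1}(\lambda)$ and

$$\|A(I-P_\lambda)\phi^{n+1}\|^2\le\int_0^\lambda y_{n+1}(\mu)\,d\mu\le5\lambda^{1/5}Z_{n+1}.$$

Splitting $\|A\phi^{n+1}\|^2$ in (3.4) into these two parts, we obtain

$$\frac{y_{n+1}(\lambda)-y_n(\lambda)}{k_n}+\frac78\lambda y_{n+1}(\lambda)\le\frac58\lambda^{1/5}Z_{n+1}+16G^2.$$

For $\lambda\ge\lambda_0$, with $\theta=\frac78k_n\lambda$ and $c_0=\frac{128}7\lambda_0^{-1/5}$, this implies

$$(1+\theta)\lambda^{4/5}y_{n+1}(\lambda)\le Z_n+\theta\Big(\frac57Z_{n+1}+c_0G^2\Big).$$

Therefore $Z_{n+1}\le\max\{Z_n,\frac57Z_{n+1}+c_0G^2\}$, and by induction $Z_n\le\max\{Z_0,\frac72c_0G^2\}$. Finally, let $\nu=s/2-1\in(0,4/5)$. Then

$$\|A^{(1+\nu)/2}\phi^n\|^2=\nu\int_0^\infty\lambda^{\nu-1}y_n(\lambda)\,d\lambda\le\nu Z_n\int_0^\infty\lambda^{\nu-1}\max\{\lambda,\lambda_0\}^{-4/5}\,d\lambda.$$

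The last integral is finite, and the left side equals $\epsilon^s\|\phi^n\|_s^2$. ∎

We also use the one-sided maximal theorem of Hardy and Littlewood [15]: for $0\le\omega\in L^2(\mathbb R)$,

$$\omega^*(t):=\sup_{h>0}\frac1h\int_{t-h}^t\omega(\tau)\,d\tau\qquad\text{satisfies}\qquad\|\omega^*\|_{L^2(\mathbb R)}\le2\|\omega\|_{L^2(\mathbb R)}. \tag{3.5}$$

*Proof of Theorem* 2.1(ii). In Steps 1 and 2 we assume that $F_\pm$ are smooth with bounded Hessians. We prove (2.13) for every sequence in $H^2$ that starts at $\Phi(0)$ and satisfies (2.4), with $K_n$ constructed as in section 2. Convexity and concavity are not used in these two steps.

*Step 1: The error equation.* For $\phi\in H^2$ we have $N_\pm(\phi)=-\nabla^2F_\pm(\nabla\phi):\nabla^2\phi\in L^2$. Thus $r^n\in L^2$, and (2.4) gives $\phi^{n+1}\in H^4$. The Hessians are bounded and locally Lipschitz, and $\nabla\Phi$ is bounded. Hence $|\nabla^2F_\pm(\mathbf y)-\nabla^2F_\pm(\nabla\Phi)|\le C|\mathbf y-\nabla\Phi|$ for all $\mathbf y$. As $\nabla^2\Phi$ is also bounded,

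$$\|N_\pm(\phi^i)-N_\pm(\Phi^i)\|\le C\|e^i\|_2. \tag{3.6}$$

Let $w^n=(e^{n+1}-e^n)/k_n=v^n-V^n$ and $Y_n=\max_{i\le n}\|e^i\|_2$. Subtracting (2.2) from (2.4), we find

$$\|w^n+Ae^{n+1}\|\le\|K_nv^n-D^n\|+CY_{n+1}. \tag{3.7}$$

If step $n$ has no stencil, then $K_n=0$, and $\|D^n\|\le Ck^p$ by Lemmas 3.1 and 3.2.

Suppose that it has a stencil. Projection onto the ball $B_n$ is nonexpansive, so (2.9) and (3.3) give

$$\begin{aligned}\|K_n\hat v^n-D^n\|&\le\|r^n-D^n\|+\max\{0,\ \|D^n\|-\eta\|\hat v^n\|\}\\&\le\|r^n-D^n\|+\eta\|\hat v^n-V^n\|+Ck^p.\end{aligned}$$

By (2.8),

$$\|K_n(v^n-\hat v^n)\|\le\eta\|w^n\|+\eta\|\hat v^n-V^n\|.$$

From (2.6), (3.1), (3.2), (3.6), and $k_n\le t_n-t_{n_j}$, we get

$$\|\hat v^n-V^n\|\le\sum_j|a_j|\|\delta_je\|+Ck^p,\qquad\|r^n-D^n\|\le\sum_j|b_j|\|\delta_je\|+C(Y_n+k^p).$$

Together these estimates yield

$$\|K_nv^n-D^n\|\le\eta\|w^n\|+\sum_j\big(|b_j|+2\eta|a_j|\big)\|\delta_je\|+C(Y_n+k^p). \tag{3.8}$$

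*Step 2: Absorbing the history.* Fix $\ell\le M$. Let $\omega(t)=\|w^n\|$ on $(t_n,t_{n+1})$ for $n<\ell$, and let $\omega=0$ elsewhere. If step $n<\ell$ has a stencil and $t\in(t_n,t_{n+1})$, then

$$\|\delta_je\|\le\frac1{t_n-t_{n_j}}\int_{t_{n_j}}^t\omega(\tau)\,d\tau\le\frac{h_j}{h_j-k_n}\,\omega^*(t).$$

By (3.7), (3.8), and (3.1), every step $n<\ell$, with or without a stencil, therefore satisfies

$$\|w^n+Ae^{n+1}\|\le\tfrac14\omega(t)+\tfrac13\omega^*(t)+C(Y_{n+1}+k^p),\qquad t_n<t<t_{n+1}.$$

Take the norm in $L^2(0,t_\ell)$ and apply (3.5). The first two terms on the right contribute at most $\frac{11}{12}\|\omega\|_{L^2}$. Since $(\frac{11}{12}a+b)^2\le\frac{11}{12}a^2+12b^2$,

$$\sum_{n<\ell}k_n\|w^n+Ae^{n+1}\|^2\le\frac{11}{12}\sum_{n<\ell}k_n\|w^n\|^2+C\sum_{n<\ell}k_nY_{n+1}^2+Ck^{2p}.$$

Expand the square on the left. We have $2k_n(w^n,Ae^{n+1})\ge\epsilon^2(\|e^{n+1}\|_2^2-\|e^n\|_2^2)$ and $e^0=0$, so

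$$\epsilon^2\|e^\ell\|_2^2+\sum_{n<\ell}k_n\Big(\frac1{12}\|w^n\|^2+\|Ae^{n+1}\|^2\Big)\le C\sum_{n<\ell}k_nY_{n+1}^2+Ck^{2p}. \tag{3.9}$$

The right side is nondecreasing in $\ell$. Hence $Y_\ell^2\le C_1\sum_{n<\ell}k_nY_{n+1}^2+C_1k^{2p}$ for a constant $C_1$. If $C_1k\le1/2$, the last term of the sum can be absorbed, and the discrete Gronwall inequality gives $Y_M\le Ck^p$. Now (3.9) gives (2.13). This proves the theorem when the Hessians are bounded, since the minimizers then satisfy (2.4).

*Step 3: General $F_\pm$ with $d\le5$.* Let $Q=\max|\nabla\Phi|$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(\mathbf y)=1$ for $|\mathbf y|\le Q+2$, and put $\tilde F_\pm=\chi F_\pm$. Then $\Phi$ also solves (1.3) with the density $\tilde F_++\tilde F_-$.

Starting from $\tilde\phi^0=\Phi(0)$, define $\tilde K_n$ and $\tilde J_n$ by (2.6), (2.7), and (2.10) with $\tilde F_\pm$ in place of $F_\pm$. Let $\tilde\phi^{n+1}$ be any minimizer of $\tilde J_n$. A minimizer exists because the quadratic part of $\tilde J_n$ is convex and coercive, while $\int_\Omega\tilde F_+(\nabla\phi)\,d\mathbf x$ is bounded and weakly sequentially continuous on $H^2$. Each minimizer satisfies the truncated version of (2.4). By Steps 1 and 2, the errors $\tilde e^n=\tilde\phi^n-\Phi^n$ satisfy (2.13).

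In particular, $\|\tilde\phi^n\|_2\le C$, and so $\|\tilde N_\pm(\tilde\phi^n)\|\le C$. Lemma 3.3 therefore applies with $G\le C$. Because $d\le5$, we can choose $s'$ and $s$ with $1+d/2<s'<s<18/5$. Then $\|\tilde e^n\|_s\le C$, and Sobolev embedding and interpolation give

$$\|\nabla\tilde e^n\|_{L^\infty}\le C\|\tilde e^n\|_{s'}\le C\|\tilde e^n\|_2^{\vartheta}\|\tilde e^n\|_s^{1-\vartheta}\le Ck^{p\vartheta},\qquad\vartheta=\frac{s-s'}{s-2}>0.$$

After decreasing $k_*$, we have $|\nabla\tilde\phi^n|\le Q+1$ for all $n\le M$. Thus $\tilde N_\pm(\tilde\phi^n)=N_\pm(\tilde\phi^n)$.

Suppose that $\tilde\phi^i=\phi^i$ for $i\le n$. Then $\tilde K_n=K_n$, and $\tilde\phi^{n+1}$ is a solution of (2.4) with bounded gradient. It is therefore the unique minimizer of $J_n$. By induction the two sequences coincide, and (2.13) follows. ∎

## 4. Application to thin film epitaxy.

### 4.1. The model with slope selection.

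As in [26], take $F_+(\mathbf y)=\frac14(|\mathbf y|^4+1)$ and $F_-(\mathbf y)=-\frac12|\mathbf y|^2$. Then $N_-(\phi)=\Delta\phi$, and (2.4) becomes

$$(I+K_n)\frac{\phi^{n+1}-\phi^n}{k_n}=\nabla\cdot\big(|\nabla\phi^{n+1}|^2\nabla\phi^{n+1}\big)-\Delta\phi^n-\epsilon^2\Delta^2\phi^{n+1}, \tag{4.1}$$

with $r^n=\sum_j(b_j+k_na_j\Delta)\delta_j\phi$. For every $p$, the only difference from the first-order scheme of [28] is the operator $K_n$, whose application costs two inner products. Theorem 2.1(i) applies in every dimension, and Theorem 2.1(ii) applies for $d\le5$. The quartic density is used as it stands, since the truncation in section 3 occurs only in the proof.

### 4.2. The model without slope selection.

Let $s=|\mathbf y|^2$. The Hessian of $-\frac12\ln(1+|\mathbf y|^2)$ has the eigenvalues $-1/(1+s)$ and $(s-1)/(1+s)^2$, which lie in $[-1,1/8]$. Following [3, 17], we may therefore take

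$$F_+(\mathbf y)=\tfrac1{16}|\mathbf y|^2,\qquad F_-(\mathbf y)=-\tfrac12\ln(1+|\mathbf y|^2)-\tfrac1{16}|\mathbf y|^2.$$

This is a splitting of the kind left open in [26, section 7], with a quadratic convex part and a nonquadratic concave part. The scheme is $\phi^{n+1}=\phi^n+k_nv^n$, where

$$\Big(I+K_n+k_n\big(\epsilon^2\Delta^2-\tfrac18\Delta\big)\Big)v^n=-\mu^n,\qquad\mu^n=\epsilon^2\Delta^2\phi^n+\nabla\cdot\frac{\nabla\phi^n}{1+|\nabla\phi^n|^2}. \tag{4.2}$$

**COROLLARY 4.1.** *For all $p\ge2$, $d\ge2$, $\phi^0\in H^2$, and all step sizes, the linear scheme (4.2) is uniquely solvable and satisfies (2.11). For smooth solutions and grids satisfying (2.12) with $k\le k_*$, it satisfies (2.13). Solving (4.2) requires only a Fourier multiplier and a nonsingular $2\times2$ linear system.*

*Proof.* Both Hessians are bounded, so Theorem 2.1 applies in every dimension. If $K_n=0$, then (4.2) is diagonal in Fourier space. Otherwise let

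$$B=(1-(u,z))I+k_n(\epsilon^2\Delta^2-\tfrac18\Delta),$$

which is a positive Fourier multiplier. Equation (4.2) is equivalent to

$$v^n=-B^{-1}(\mu^n+\alpha z+\beta u),\qquad\alpha=(u,v^n),\quad\beta=(z,v^n).$$

Substituting the first equation into the other two gives a $2\times2$ system for $(\alpha,\beta)$. A solution of the corresponding homogeneous system gives a null vector $v$ of the positive definite operator in (4.2), with $\alpha=(u,v)$ and $\beta=(z,v)$. Thus $v=0$ and $\alpha=\beta=0$. ∎

If the earlier values of $N_-$ are stored, the nonlinear term is evaluated once per step, whatever the order.

## 5. Fully discrete schemes.

Let $X_m$ be the space of mean-zero trigonometric polynomials of degree at most $m$ in each variable, and let $\Pi$ be the $L^2$ projection onto $X_m$. The Fourier–Galerkin scheme minimizes $J_n$ over $X_m$, with $\Pi N_-$ in place of $N_-$ in (2.6). Integrals are evaluated exactly. Since $u,z\in X_m$, the operator $K_n$ maps $X_m$ into itself, and the minimizer satisfies (2.4) with $\Pi N_\pm$ in place of $N_\pm$.

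**COROLLARY 5.1.** *Let $F_\pm$ be as in Theorem 2.1. For every $\phi^0\in X_m$ and all step sizes, the Fourier–Galerkin scheme is uniquely solvable and satisfies (2.11). Assume also the hypotheses of Theorem 2.1(ii), now with $\phi^0=\Pi\Phi(0)$, and let $s>0$. Then there are $k_*$, $m_*$, and $C$, independent of the grid and of $m$, such that for $k\le k_*$, $m\ge m_*$, and grids satisfying (2.12),*

$$\max_{n\le M}\|\phi^n-\Phi(t_n)\|_2\le C(k^p+m^{-s}).$$

*No relation between $k$ and $m$ is required.*

*Proof.* The proof of Theorem 2.1(i) applies unchanged on $X_m$. For the error, put $e^n=\phi^n-\Pi\Phi^n$ and apply $\Pi$ to (2.2). Estimate (3.2) holds for the projected quantities. Since $\Phi$ is smooth, (3.3) and (3.6) give

$$\|\Pi D^n\|\le\eta\|\Pi V^n\|+C(k_n^p+m^{-s}),\qquad\|\Pi N_\pm(\phi^i)-\Pi N_\pm(\Phi^i)\|\le C(\|e^i\|_2+m^{-s}),$$

the latter when the Hessians are bounded. Steps 1 and 2 of section 3 therefore hold with $k^p+m^{-s}$ in place of $k^p$. Lemma 3.3 applies to the Galerkin iterates with a constant independent of $m$, so Step 3 holds once $k$ and $1/m$ are small enough. ∎

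The energy law also determines the long time behavior, even when the steps are too large for the error estimate to apply.

**COROLLARY 5.2.** *For either model of section 4, any $\phi^0\in X_m$, and any steps with $\sum_nk_n=\infty$, the Fourier–Galerkin iterates converge to a critical point of $E|_{X_m}$.*

*Proof.* We use the following result [1, Theorem 3.2]. Let $f$ be real analytic on a Euclidean space, and let $(x_n)$ be bounded. Suppose that $f(x_n)-f(x_{n+1})\ge c\|\nabla f(x_n)\|\|x_{n+1}-x_n\|$ for some $c>0$, and that $f(x_{n+1})=f(x_n)$ implies $x_{n+1}=x_n$. Then $(x_n)$ converges.

The function $f=E|_{X_m}$ is analytic and has bounded sublevel sets, so the iterates are bounded. Let $g_n=\|\nabla f(\phi^n)\|$. The gradient of $E_+|_{X_m}$ is Lipschitz on bounded sets. Hence the scheme and (2.11) give, with constants independent of $n$,

$$g_n\le C(1+k_n^{-1})\|\phi^{n+1}-\phi^n\|,\qquad f(\phi^n)-f(\phi^{n+1})\ge c(1+k_n^{-1})\|\phi^{n+1}-\phi^n\|^2.$$

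These inequalities imply the hypotheses of the quoted result, so $(\phi^n)$ converges. They also give $\sum_n\frac{k_n}{1+k_n}g_n^2<\infty$. Since $\sum_n\frac{k_n}{1+k_n}=\infty$, we have $\liminf g_n=0$, and the limit is a critical point. ∎

## 6. Concluding remarks.

A change of metric computed from earlier time levels raises the first-order convex splitting scheme to any prescribed order. Each step remains a single strictly convex minimization, and the original energy is nonincreasing for all step sizes and all smooth concave parts satisfying (2.1). For the model without slope selection, this gives, at every order, a linear and unconditionally energy stable scheme of the kind sought in [26]. Our scheme differs from that of [26], and we do not decide whether theirs has an energy law for nonquadratic concave parts.

The accuracy statement is asymptotic and assumes a smooth solution. Its constants depend on $\epsilon$ and $T$. For large steps the correction may be cut off in (2.7), and no gain over the first-order scheme is then claimed. On a uniform grid the stencil reaches back $O(p^{5/2})$ steps. Those levels must be stored, although only $p+1$ of them enter a given step, and the error constants should be expected to exceed those of BDF formulas. We chose $L$ and $\eta$ to keep the proof short, and we have not carried out numerical experiments. It would be useful to find the shortest stencils and the largest $\eta$ for which Theorem 2.1 remains true.
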